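# Recovering Operational Design Domains from Data: Hole Entropy and the Three Optimal Rates of Polyhedral Domains

Claude

*Autonomous unpublished manuscript*

## Abstract

The Operational Design Domain (ODD) of an AI-based system can be derived from recorded in-distribution data. This work asks how accurate any such derivation can be. The ODD is assumed to belong to a class of finite Vapnik–Chervonenkis dimension. The $N$ records are independent, their density varies over the ODD by at most a known factor, and the loss is one minus the intersection over union. For every such class and every nondecreasing $\psi\ge1$, the minimax risk is $O(\psi(N)/N)$ if and only if a geometric quantity, the *hole entropy*, is $O(\psi(N))$. This quantity counts the ways of removing a small part of a region while adding almost nothing to it.

As a consequence, every non-discrete semialgebraic family of Boolean combinations of a fixed number of linear predicates has one of exactly three minimax rates: $1/N$, $\ln\ln N/N$, or $\ln N/N$. For families described with rational coefficients, the rate is decidable, and one deterministic, permutation-stable estimator attains it for all of them simultaneously. With polynomial predicates the trichotomy fails: $(\ln N)^q/N$ occurs for every rational $q\in(0,1)$. The results concern sample size; no efficient algorithm is claimed.

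## 1 Introduction

Safety arguments for systems based on Artificial Intelligence (AI) refer to an Operational Design Domain (ODD), the set of conditions in which the system is meant to work. This set is hard to specify by hand when its parameters interact. Christensen et al. [1] therefore derive it from in-distribution (ID) records. They prove that their kernel construction converges in volume under uniform sampling from a compact region with Lipschitz boundary. They also stress the danger of enclosing holes, and use out-of-distribution (OOD) records to keep known holes excluded.

Convergence leaves three questions open. What accuracy can ID records deliver at best? How much do OOD records add? How much is lost when no expert supplies the form of the ODD?

This work addresses these questions for independent records whose density varies over the ODD by at most a known factor. The possible ODDs form a class of finite Vapnik–Chervonenkis (VC) dimension, called a template.

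The answers rest on an asymmetry. A single record shows that a region extends further than expected. A missing piece shows only through the absence of records, and if it could lie in many places, some of them will be empty by chance. Theorem 4.3 proves that this is the *only* obstruction to the rate $1/N$, for every template, and measures its size.

Theorem 4.4 evaluates the obstruction for all non-discrete polyhedral templates, convex or not, and finds exactly three rates. For these templates, Theorem 4.5 gives the joint rate when up to $N$ OOD records are drawn uniformly from a complement of comparable volume. Theorem 4.6 shows that knowing which rational polyhedral template is correct improves only the constant.

## 2 State of the Art

Support estimation as a means of detecting abnormal operation goes back to Devroye and Wise [2]. Minimax rates are known for particular nonparametric classes, such as sets with smooth boundaries [3]. Parametric classes are less well understood. For convex polytopes with a fixed number of vertices, the bounds of Brunel [4, 5] are $1/N$ from below and $\ln N/N$ from above. The upper bound extends to every VC class by the $\varepsilon$-net theorem [6].

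The general tool for such rates is the local metric entropy of Le Cam and Birgé [7, 8]. It determines the minimax risk of convex classes of densities that are bounded above and below [9]. Densities with unknown support do not form such a class, and Section 5.1 shows that local entropy can then overestimate the risk by the whole factor $\ln N$. The hole entropy is a one-sided replacement.

Learning from positive and unlabeled examples has been analyzed in the worst case over the marginal distribution [10, 11] and under smoothness assumptions [12]. The VC bounds in [10, 11] are sharp only up to logarithms. The claw number of Mansouri and Ben-David [11], which bounds the number of *unlabeled* examples from below, is a combinatorial relative of the holes used here. With labels of both kinds, the rate $1/N$ is always attainable [13, 14].

Several ingredients of the proofs come from this literature. The upper bound uses a lemma of Aden-Ali et al. [14] on joint errors of two consistent hypotheses. Weighted selection among nets follows [8]. The classification uses o-minimal geometry [15–17]; definable metric spaces are studied in [18], and coverings by logarithmically many doubling charts in [19]. That $\ln N$ nearly independent scales produce a term $\ln\ln N$ is familiar from Hartigan [20].

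## 3 Mathematical Representation of ODD Recovery

In [1], the membership region of an ODD is cut out of a parameter space, the taxonomy, by a list of predicates, the ontology. This region is the object to be estimated. Lebesgue measure is denoted by $|\cdot|$.

**Definition 3.1 (Regions and Loss).** A *region* is a Borel set $E\subset\mathbb R^n$ with $0<|E|<\infty$. The loss is one minus the intersection over union,
$$J(E,F)=\frac{|E\triangle F|}{|E\cup F|}.$$

The loss is a separable pseudometric [21] and does not depend on units. Directly from the definition,
$$|E\setminus F|\le J(E,F)|E|,\qquad |F|\ge(1-J(E,F))|E|,\qquad J(E\cup E',F)\le J(E,F)+J(E',F).\tag{1}$$

**Definition 3.2 (Templates and Minimax Risk).** A *template* is a nonempty class $\mathcal C$ of regions with VC dimension at most $d$, where $1\le d<\infty$. Fix a known $B\ge1$. A law is *admissible* for a region $R$ if its density is proportional to $w\mathbf 1_R$ for some Borel function $w\colon\mathbb R^n\to[1,B]$. The minimax risk is
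$$\rho_N=\inf_{\hat R}\ \sup_{R\in\mathcal C}\ \sup_{P\text{ admissible for }R}\ \mathbb E\,J(\hat R,R),$$
where $\hat R$ ranges over measurable region-valued functions of $N$ independent records with law $P$.

The function $w$ is unknown, and $B=1$ is uniform sampling. An estimator need not return a member of $\mathcal C$.

**Definition 3.3 (Polyhedral and Tame Templates).** Let $\mathcal C=\{R_\theta:\theta\in\Theta\}$ be a template with $\Theta\subset\mathbb R^k$.

- It is *polyhedral* if $\Theta$ is semialgebraic and $R_\theta$ is a fixed Boolean combination of linear inequalities whose coefficients are semialgebraic functions of $\theta$. It is *rational* if this description uses only rational coefficients.
- It is *tame* if $\Theta$ and the function $(\theta,\theta',\theta'')\mapsto|R_\theta\cap R_{\theta'}\cap R_{\theta''}|$ are definable in a polynomially bounded o-minimal expansion of the real field.
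- It is *non-discrete* if $J$ takes arbitrarily small positive values on pairs of its members.

Polyhedral templates include parameter ranges, linear if–then rules, and unions of polytopes with a bounded total number of facets. They are tame, because their volumes are semialgebraic (Appendix B.1). A reader interested only in this case may read "definable" as "semialgebraic" throughout.

## 4 The Hole-Based Characterization

### 4.1 Formal Definition of the Hole Entropy

**Definition 4.1 (Hole Families).** An *envelope* is a union $K$ of two members of $\mathcal C$, possibly equal. For $h\in(0,1/4]$ and $u\in(0,1]$, its *hole family* is
$$\mathcal H(K,h,u)=\{R\in\mathcal C:\ |K\setminus R|\le h|K|,\ \ |R\setminus K|\le uh|K|\}.$$
For $a\in(0,1]$, a subfamily is *$a$-separated* if $|R\triangle R'|>ah|K|$ for any two of its members. Let $H_a(h,u)$ be the supremum, over all envelopes, of the sizes of such subfamilies.

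Thus $h$ bounds the relative size of the hole, and $u$ bounds the protrusion beyond $K$ as a fraction of that size. The number $H_a(h,u)$ is nondecreasing in $u$ and nonincreasing in $a$.

**Definition 4.2 (Hole Entropy).**
$$\Lambda_a(N)=1+\sup_{h,u}\ \min\Big\{Nh,\ \frac1u,\ \ln H_a(h,u)\Big\}.$$

Informally, the hole entropy reaches $\lambda$ when some envelope has $e^\lambda$ different holes, each large enough to displace $\lambda$ records and $\lambda$ times larger than the protrusion that accompanies it. Put $a_0=10^{-6}B^{-4}$ and $\Lambda=\Lambda_{a_0}$. Constants written $C_B$ depend only on $B$.

**Theorem 4.3 (Characterization).** *For every template, every $a\le a_0$, and every $N\ge1$,*
$$\frac a{96}\,\Lambda_a(N)\ \le\ 1+\max_{m\le N}m\rho_m\ \le\ C_B\,d\,\Lambda_a(N).$$
*In particular, for every nondecreasing $\psi\ge1$,*
$$\rho_N=O(\psi(N)/N)\iff\Lambda(N)=O(\psi(N)).$$

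The proof is given in Appendix A. No regularity of the boundaries is required, and the ambient dimension does not enter the constants.

The estimator alternates two steps. It first converts a pilot estimate into an envelope that excludes an expected fraction of only $O(d/N)$ of the ODD. It then searches this envelope for holes.

### 4.2 The Three Rates

**Theorem 4.4 (Trichotomy).** *Let $\mathcal C$ be a non-discrete tame template, for instance a non-discrete polyhedral one. Then, as $N\to\infty$,*
$$\rho_N\asymp\frac{\psi(N)}N\qquad\text{for exactly one of}\qquad\psi(N)=1,\quad\psi(N)=\ln\ln N,\quad\psi(N)=\ln N.$$
*The constants depend on $\mathcal C$ and $B$, but $\psi$ depends only on $\mathcal C$. For rational polyhedral templates, an algorithm determines $\psi$ from the description.*

The proof is given in Appendix B. All three cases occur (Proposition 5.2), and tameness cannot be dropped (Proposition 5.1).

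### 4.3 Handling Out-of-Distribution Data

Suppose that a known taxonomy $X$ contains all members of $\mathcal C$, and that
$$\kappa^{-1}\le|X\setminus R|/|R|\le\kappa\qquad\text{for all }R\in\mathcal C.$$
Let $\rho_{N,M}$ be the minimax risk when $M$ further independent records are drawn uniformly from $X\setminus R$.

**Theorem 4.5 (Value of OOD Records).** *Under these assumptions, a non-discrete tame template satisfies*
$$\rho_{N,M}\asymp\min\Big\{\frac{\psi(N)}N,\ \frac1M\Big\}$$
*for all large $N$, uniformly in $1\le M\le N$.*

Such records therefore improve the order of the risk only when $M\gg N/\psi(N)$. With $M=N$, they remove the logarithmic factors. The proof is given in Appendix C.1.

### 4.4 Creation of the ODD Without a Known Template

**Theorem 4.6 (Simultaneous Recovery).** *Let $\mathcal C_1,\mathcal C_2,\dots$ be templates in $\mathbb R^n$, with VC bounds $d_j$ and hole entropies $\Lambda^{(j)}$. There is one deterministic estimator, invariant under permutations of the records, such that*
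$$\mathbb E\,J(\hat R,R)\le C_B\,\frac{d_j\Lambda^{(j)}(N)+j}{N}$$
*for all $j$, all $R\in\mathcal C_j$, and all admissible laws. In particular, one estimator attains the minimax rates of all non-discrete rational polyhedral templates in $\mathbb R^n$.*

*If every $\mathcal C_j$ is closed under increasing coordinatewise affine maps, the estimator can also be made equivariant under these changes of units.*

The proof is given in Appendix C.2.

## 5 Validation

The following analytic examples show that the distinctions made in Section 4 are needed.

### 5.1 Synthetic Templates

For an open interval $I\subset[0,1]$ of length at most $1/2$, possibly empty, let
$$R_I=([0,2]\setminus2I)\cup(3+I).$$
Within distance $O(h)$ of $R_\emptyset$ there are on the order of $1/h$ members at mutual distance of order $h$. Local entropy therefore gives only the bound $\ln N/N$. The minimum-volume member containing the records does no better: for uniform records from $R_\emptyset$, it removes the largest spacing, whose length has order $\ln N/N$.

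Nevertheless, the hull of the records in $[3,4]$ recovers $I$ with expected error $O(1/N)$. Each hole is revealed by a protrusion of comparable size. The parameter $u$ accounts for this effect.

Curved boundaries allow protrusions that are smaller than their holes by a logarithmic factor. This produces intermediate rates.

**Proposition 5.1 (Polynomial Predicates).** *For every rational $q\in(0,1)$, there is a semialgebraic family of regions in $\mathbb R^3$ with $\rho_N\asymp(\ln N)^q/N$.*

### 5.2 Aviation Use Case

The collision avoidance experiment of [1] excludes states with small vertical separation and little time to closest approach. A normalized planar model of this exclusion is
$$R_{c,s,t}=\big([-1,1]\times[0,1]\big)\setminus\big([c-s,c+s]\times[0,t]\big),\qquad|c|\le\tfrac12,\quad0\le s,t\le\tfrac12.$$

**Proposition 5.2 (All Three Rates).** *The minimax rate is*

1. *$1/N$ if $c=0$ and $t=1/2$ are fixed and $s$ is unknown;*
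2. *$\ln\ln N/N$ if $c=0$ is fixed and $s,t$ are unknown;*
3. *$\ln N/N$ if $c,s,t$ are all unknown.*

In this example, the three rates correspond to uncertainty about the size, the aspect ratio, and the position of the hole. Both propositions are proved in Appendix D.

## 6 Discussion

The number of parameters of an ODD does not determine its recovery rate. The two-parameter template of Section 5.1 has rate $1/N$, whereas the two-parameter template of Section 5.2 has rate $\ln\ln N/N$. The rate depends on how many exclusions the ontology permits without a comparable extension elsewhere.

### 6.1 Limitations

The records are independent, and their density is bounded below on the ODD. Correlated trajectories and regions that are never visited are not covered. Theorem 4.5 concerns uniform OOD records; records collected deliberately inside a hole can be more informative.

For a general template, Theorem 4.3 determines the running maximum of $N\rho_N$, up to an additive constant and a factor linear in $d$. Matching bounds at every large $N$ are proved for non-discrete tame templates and for the examples. The constants are not optimized, and neither the estimators nor the decision procedure are efficient. The full list of rates for polynomial predicates is not determined here.

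### 6.2 Certification Impact

The conformal threshold in [1] controls false exclusion. Under the assumptions of this work, the loss $J$ also controls the volume of false inclusion. For each template and $\delta\in(0,1)$, Appendix C.2 gives an estimator satisfying
$$J(\hat R,R)\le C_B\,d\,\Lambda(N)\ln(3/\delta)/N\tag{2}$$
with probability at least $1-\delta$. Conversely, the lower bounds limit every accuracy claim that is made uniformly over a template, whichever representation supports it. These statements concern the sampled region. Whether operation inside it is safe requires a separate argument.

## 7 Conclusion

For VC templates and sampling densities with a bounded ratio, the hole entropy determines which rates $\psi(N)/N$, with nondecreasing $\psi\ge1$, are attainable from ID records. Non-discrete polyhedral templates have exactly three possible rates. For rational descriptions, the rate can be computed before data are collected, and it can be attained without knowing the template. Efficient estimators, dependent records, and a classification for polynomial predicates are natural next steps.

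## A Proof of the Characterization

### A.1 Lower Bound

**Lemma A.1.** *If $2\le\lambda\le\min\{1/u,\ln H_a(h,u)\}$ and $8mh\le\lambda$, then $\rho_m\ge ah/6$, even under uniform sampling.*

*Proof.* Choose $a$-separated members $R_1,\dots,R_L$ of some $\mathcal H(K,h,u)$ with $L\ge e^\lambda$. Since $|R_i\cup R_j|\le\frac32|K|$, their mutual $J$-distances exceed $2ah/3$. For any estimator, the events $A_j=\{J(\hat R,R_j)\le ah/3\}$ are therefore disjoint.

Let $\mathbb P_j$ and $\mathbb P_K$ be the laws of $m$ uniform records from $R_j$ and $K$. Because $|R_j|\ge(1-h)|K|$, the $\mathbb P_j$-probability of seeing a record outside $K$ is at most $\frac43muh\le\frac16$. On $K^m$, the density of $\mathbb P_j$ relative to $\mathbb P_K$ is at most $(1-h)^{-m}\le e^{4mh/3}\le e^{\lambda/6}$. Hence
$$\frac1L\sum_j\mathbb P_j(A_j)\le\frac16+\frac{e^{\lambda/6}}L\le\frac16+e^{-5/3}<\frac38.\tag{3}$$
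For some $j$, the loss thus exceeds $ah/3$ with probability at least $1/2$. ∎

If $\lambda=\min\{Nh,1/u,\ln H_a(h,u)\}\ge2$, take $m=\lfloor\lambda/(8h)\rfloor$. Then $1\le m\le N$ and $m\ge\lambda/(16h)$, so $m\rho_m\ge a\lambda/96$. Taking the supremum over $h,u$ proves the left inequality of Theorem 4.3.

### A.2 Selection Among Regions

Put $\beta=1/(1024B^3)$ and $A=3B/\beta=3072B^4$. Given $m$ records, let $Z(E)$ be the number outside $E$, and define the score
$$T(E)=\begin{cases}Z(E)+\beta m\ln|E|,&Z(E)\le m/2,\\ \infty,&\text{otherwise.}\end{cases}$$

**Lemma A.2.** *Let $E_1,\dots,E_L$ be fixed regions with weights satisfying $\sum_ie^{-\Delta_i}\le1$. Let $\hat E$ be the first minimizer of $T(E_i)+\Delta_i$. For every region $R$, admissible law $P$, index $j$, and $t>0$,*
$$\beta J(\hat E,R)\le3BJ(E_j,R)+(\Delta_j+2t)/m\tag{4}$$
*with probability at least $1-2e^{-t}$. Consequently,*
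$$\mathbb E\,J(\hat E,R)\le A\min_j\Big(J(E_j,R)+\frac{\Delta_j+4}m\Big).\tag{5}$$

*Proof.* Measure volumes in units of $|R|$, which shifts all scores equally. The first step is to show that every region $E$ satisfies
$$\mathbb E\,e^{-T(E)}\le e^{-\beta mJ(E,R)}.\tag{6}$$
Write $x=|R\setminus E|$, $y=|E\setminus R|$, and $v=|E|=1-x+y$, so that $J(E,R)=(x+y)/(1+y)$. Let $v_0=1/(256B^2)=4B\beta$.

Suppose that $v\ge v_0$. Since $P(E^c)\ge x/B$, one has $\mathbb Ee^{-Z(E)}\le e^{-mx/(2B)}$. Also $\ln v\ge\ln(1+y)-x/v_0$. Thus
$$\mathbb E\,e^{-T(E)}\le\exp\Big(-\frac{mx}{4B}-\beta m\ln(1+y)\Big)\le\exp\Big(-\beta m\Big(x+\frac y{1+y}\Big)\Big),$$
which gives (6).

Suppose instead that $v<v_0$. A finite score requires half of the records to lie in $E$, which has probability at most $2^m(Bv)^{m/2}$. Therefore
$$\mathbb E\,e^{-T(E)}\le v^{-\beta m}2^m(Bv)^{m/2}\le(2B^{1/2}v^{1/4})^m\le2^{-m},$$
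and (6) holds again.

Write $J_i=J(E_i,R)$. By (6), Markov's inequality, and a union bound, with probability at least $1-e^{-t}$,
$$\beta mJ_i\le T(E_i)+\Delta_i+t\qquad\text{for all }i.$$
By (1), $P(E_j^c)\le BJ_j$, so $\mathbb Ee^{Z(E_j)}\le e^{2BmJ_j}$. Hence $Z(E_j)\le2BmJ_j+t$ with probability at least $1-e^{-t}$.

If $2BmJ_j+t>m/2$, then (4) is trivial. Otherwise $J_j\le1/4$, and (1) gives $\ln|E_j|\le2J_j$. On the second event, $T(E_j)\le3BmJ_j+t$. The first event and the minimality of $\hat E$ now give (4). Integration over $t$ gives (5). ∎

### A.3 Upper Bound

Two known results are used. Let $P$ be concentrated on a member of a countable class with VC dimension at most $d$. The constant $c_0$ is universal.

- **Nets [6].** If $m\ge c_0\varepsilon^{-1}(d\ln(2/\varepsilon)+\ln(2/\eta))$, then with probability at least $1-\eta$, every member containing all $m$ records has $P$-measure at least $1-\varepsilon$.
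- **Joint errors [14, Lemma 2.1].** Let $G$ be any rule that maps a sample to a member containing it. For independent samples $S,S'$ of size $m$, the expected $P$-measure of the complement of $G(S)\cup G(S')$ is at most $c_0d/m$.

**Reductions.** It suffices to treat $a=a_0$, since $\Lambda_a$ grows as $a$ decreases.

The template may be replaced by a countable $J$-dense subclass. Indeed, for fixed $w$, convergence in $J$ implies convergence of the sampling laws in total variation. The worst-case risk of every estimator is therefore unchanged, and the hole entropy cannot increase. All choices below take the first eligible member in a fixed enumeration, which makes them measurable.

**A coarse estimator.** Let $\eta=a/16$. Among the members containing a sample, choose one, $F$, whose volume is at most $1+\eta$ times the infimum. If there is none, choose arbitrarily.

Apply the net theorem with $\varepsilon=\eta/B$. For $m\ge m_0=\lceil C_Bd\rceil$, with probability at least $1-\eta$ the infimum is positive, $|R\setminus F|\le\eta|R|$, and $|F|\le(1+\eta)|R|$. Then $J(F,R)\le3\eta$. Hence
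$$\mathbb E\,J(F,R)\le a/4.\tag{7}$$

**One refinement step.** Fix $m\ge m_0$, abbreviate $\Lambda=\Lambda(m)$, and take five independent blocks $S_1,\dots,S_5$ of $m$ records each.

*Pilot.* From $S_1$, compute an estimate $R_0$ with worst-case risk at most $\rho_m+1/m$.

*Envelope.* Among the members containing a sample $S$, let $G(S)$ minimize the distance to $R_0$ up to $1/m$. The true region competes, so $J(G(S),R)\le2J(R_0,R)+1/m$. Set
$$K=G(S_2)\cup G(S_3),\qquad b=|R\setminus K|/|R|.$$
By (1), and by the joint-error bound applied conditionally on $S_1$,
$$\mathbb E\,J(K,R)\le4\rho_m+6/m,\qquad\mathbb E\,b\le c_0Bd/m.\tag{8}$$

*Candidates.* Compute $F$ from $S_4$ and give it weight $1$. For $i\ge1$, put $h_i=2^i\Lambda/m$. Whenever $h_i\le1/4$, add a maximal $a$-separated subfamily of $\mathcal H(K,h_i,1/\Lambda)$, giving each of its members weight $\Lambda+i$.

For these families, both $mh_i$ and $1/u=\Lambda$ exceed $\Lambda-1$. Definition 4.2 therefore bounds the size of the subfamily by $e^{\Lambda-1}$, and the weights satisfy the condition of Lemma A.2.

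*Selection.* Use $S_5$ to select a candidate as in Lemma A.2.

**Risk of the step.** Put $Y=J(K,R)+2\Lambda b$, and let $i\ge1$ be the least index with $h_i\ge Y$. This random index depends only on the first three blocks. Since $h_i\le2Y+2\Lambda/m$, (8) gives
$$\mathbb E\,h_i\le8\rho_m+C_Bd\Lambda/m.$$

Suppose that $h_i\le1/4$. By (1), $|K\setminus R|\le h_i|K|$ and $\frac34|K|\le|R|\le2|K|$. Moreover,
$$|R\setminus K|\le2b|K|\le h_i|K|/\Lambda.$$
Thus $R\in\mathcal H(K,h_i,1/\Lambda)$. By maximality, some candidate of weight $\Lambda+i$ has loss at most $\frac43ah_i$. The inequality $\log_2(a2^i)\le a2^i$ also gives $i/m\le ah_i+\log_2(1/a)/m$.

If $h_i>1/4$, use the candidate $F$ instead. Independence, Markov's inequality, and (7) give
$$\mathbb E\big[\mathbf 1_{\{h_i>1/4\}}J(F,R)\big]\le a\,\mathbb E\,h_i.$$

Applying (5) conditionally on the first four blocks yields
$$\rho_{5m}\le4Aa\,\mathbb E\,h_i+C_B\Lambda/m\le32Aa\,\rho_m+C_Bd\Lambda/m.$$
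Since $32Aa_0<1/10$,
$$5m\,\rho_{5m}\le\tfrac12\,m\rho_m+C_Bd\,\Lambda(m).$$

For $m\le m_0$, trivially $m\rho_m\le m_0$. Since $\Lambda$ is nondecreasing, induction gives $m\rho_m\le C_Bd\Lambda(m)$ along $m=5^jm_0$. Since $\rho_m$ is nonincreasing, the bound extends to all $m$ at the cost of a factor $5$. This completes the proof of Theorem 4.3. ∎

## B Proof of the Trichotomy

From here on, constants $c$ and $C$ may depend on the family under consideration and on the fixed numbers $B$ and $a$.

### B.1 Definability

The following facts hold in every polynomially bounded o-minimal expansion of the real field.

- **(T1) [15].** First-order constructions preserve definability, and points can be chosen definably from the nonempty sets of a definable family. The sets in a definable family of subsets of $\mathbb R$ have boundedly many boundary points. The functions in a definable family on $[0,1]$ are monotone between boundedly many definable breakpoints.
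- **(T2) [16, 17].** A positive definable function of one variable is asymptotic to $ct^p$ as $t\downarrow0$, where $c>0$ and $t\mapsto t^p$ is definable. The same holds at infinity. In a definable family, only finitely many exponents $p$ occur.

To see that polyhedral templates are tame, partition the parameter space according to the combinatorial type of the arrangement of all hyperplanes involved. A full-dimensional cell of finite volume is a bounded polytope, and its vertices are semialgebraic functions of the parameters. Barycentric subdivision expresses its volume through a sum of absolute determinants. This construction is effective.

**Lemma B.1.** *Let $F(h,u)\in[1,\infty)$ be definable for small positive $h,u$. There are $p\ge0$, $q\in\mathbb R$, and $l,u_1>0$ such that $F(h,u)\asymp h^{-p}u^{-q}$ on $\{u<u_1,\ h<u^l\}$.*

*Proof.* By (T1) and (T2), a single exponent $p\ge0$ gives $F(h,u)\sim c(u)h^{-p}$ as $h\downarrow0$, for all small $u$. The function $c(u)$ is positive and definable. So is the threshold below which the ratio of the two sides stays in $[1/2,2]$. Apply (T2) to these two functions. ∎

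### B.2 Definable Pseudometrics

For a pseudometric $D$, let $\operatorname{pack}_a(D)$ be the supremum of the sizes of sets with mutual distances greater than $a$. Let $\operatorname{cov}_a(D)$ be the least number of closed balls of radius $a$ that cover the space. Then $\operatorname{pack}_{2a}\le\operatorname{cov}_a\le\operatorname{pack}_a$.

**Lemma B.2.** *Let $(D_z)_{z\in Z}$ be a definable family of pseudometrics on $[0,1]^k$, and let $a>0$. There are $a'\in(0,a]$ and definable functions $f,g\colon Z\to[1,\infty]$ such that, for all $z$,*
$$f(z)+\ln g(z)\le C\operatorname{pack}_{a'}(D_z),\qquad\operatorname{cov}_a(D_z)\le C\big[f(z)(1+\ln g(z))\big]^k.$$

*Proof.* First let $k=1$. For use in the induction, the cover is constructed in a special form. There will be finitely many definable maps $\sigma_i\colon Z\times[0,1]\to[0,1]$ with the following property. Whenever $f(z)\le F<\infty$ and $g(z)\le G<\infty$, the points $\sigma_i(z,s)$ with
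$$s\in S(F,G)=\{(1+1/F)^{-j}:\ j\in\mathbb Z,\ 0\le j\le1+2F\ln G\}$$
form an $a$-net. The set $S(F,G)$ has at most $2F(1+\ln G)$ elements.

*Counting intervals.* If $Q$ disjoint intervals each have $D_z$-diameter greater than $\delta$, then
$$Q\le C\operatorname{pack}_{\delta/2}(D_z).\tag{9}$$
Indeed, cover $[0,1]$ by $\operatorname{pack}_{\delta/2}(D_z)$ balls of radius $\delta/2$. Each interval meets one of these balls without being contained in it, so it contains a Euclidean boundary point of that ball. By (T1), each ball has boundedly many such points.

*The function $f$.* Define
$$r_z(x)=\sup\{r\in[0,1]:\ D_z(x,x')\le a\text{ for all }x'\in[0,1]\text{ with }|x-x'|\le r\}.$$
Cut $[0,1]$ into boundedly many points and open intervals, called pieces, on which $r_z$ is monotone. On each piece, use as coordinate the distance $t$ from an endpoint, chosen so that $r_z$ is nondecreasing in $t$. Let $f(z)$ be the supremum of $1$ and of $2t/r_z(t)$ over all pieces and all $t$.

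If $Q<t/(2r_z(t))$, split $(0,t)$ into $Q$ equal open intervals. Their half-length exceeds the value of $r_z$ at their midpoints, so each has diameter greater than $a$. By (9), $f(z)\le C\operatorname{pack}_{a/2}(D_z)$.

*Distances are witnessed by short pairs.* Call two points $t,t'$ of one piece a *short pair* if $t\le t'\le2t$. For $T\ge2$, consider all $z$ and all $t_0<t_1\le Tt_0$ in one piece with $D_z(t_0,t_1)>a$. Let $\omega(T)$ be the infimum, over these choices, of
$$\min\big\{a,\ \sup\{D_z(t,t'):\ (t,t')\text{ is a short pair in }[t_0,t_1]\}\big\},$$
and put $\omega(T)=a$ if there is no such choice.

The function $\omega$ is definable and nonincreasing. The triangle inequality gives $\omega(T)\ge a/\lceil\log_2T\rceil$. Its exponent in (T2) must therefore be zero, so $\inf\omega>0$. Fix $0<\delta<\inf\omega$.

Call $t$ *active* if $D_z(t,t')>\delta$ for some short pair $(t,t')$. By the choice of $\delta$, a subinterval of a piece that contains no active point has diameter at most $a$.

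*The function $g$.* Cut each piece into boundedly many points and open intervals that are entirely active or entirely inactive. Let $g(z)$ be the maximum of $1$ and of the ratios $t_1/t_0$ over the active intervals $(t_0,t_1)$.

For such an interval, consider the points $\tau_j=4^{-j}t_1$ with $j\ge1$ and $\tau_j>t_0$. The intervals $[\tau_j,2\tau_j]$ are disjoint and have diameter greater than $\delta$. By (9), $\ln g(z)\le C\operatorname{pack}_{\delta/2}(D_z)$. The first assertion follows with $a'=\delta/2$.

*The net.* Take every cut point and the midpoint of every inactive interval, as maps that are constant in $s$. For an active interval $(t_0,t_1)$, take the point with coordinate $st_1$.

Given $t\in(t_0,t_1)$, let $j$ be least with $t'=t_1(1+1/F)^{-j}\le t$. Then $j\le1+2F\ln G$ and
$$0\le t-t'\le t/F\le r_z(t)/2.$$
Hence $D_z(t,t')\le a$, which settles $k=1$.

*Induction.* Apply the one-dimensional case, with radius $a/2$, to the lines $\{y\}\times[0,1]$, indexed by $(z,y)$. This gives maps $\sigma_i(z,y,s)$. Apply the induction hypothesis, again with radius $a/2$, to the restrictions of $D_z$ to the graphs
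$$\{(y,\sigma_i(z,y,s)):\ y\in[0,1]^{k-1}\},$$
indexed by $(z,i,s)$ with $s\in[0,1]$.

Let $f(z)$ and $g(z)$ be the suprema of the resulting functions over all lines and graphs, and use the smaller of the two values of $a'$. Lines and graphs are subspaces, so the first assertion persists.

If $f(z)$ and $g(z)$ are finite, every point lies within $a/2$ of a graph with $s\in S(f(z),g(z))$. There are at most $Cf(1+\ln g)$ such graphs. Each is covered by $C[f(1+\ln g)]^{k-1}$ balls of radius $a/2$. This proves the second assertion. ∎

### B.3 Proof of Theorem 4.4

Let $a=a_0$. After a semialgebraic change of parameters, $\Theta\subset[0,1]^k$. Index the nonempty hole families by $z=(\theta_1,\theta_2,h,u)$, where $K=R_{\theta_1}\cup R_{\theta_2}$. On the parameters of such a family, put
$$D_z(\theta,\theta')=\frac{|R_\theta\triangle R_{\theta'}|}{h|K|}.$$
Extend $D_z$ to $[0,1]^k$ by identifying all other points with one definably chosen parameter of the family. Tameness and inclusion–exclusion make this a definable family.

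Apply Lemma B.2 with radius $a/2$, and take suprema over $\theta_1,\theta_2$. This gives $a'\le a$ and definable functions $f(h,u)$ and $g(h,u)$ with
$$f+\ln g\le CH_{a'}(h,u),\qquad H_a(h,u)\le C[f(1+\ln g)]^k.\tag{10}$$

If $u\le a'/4$, the traces on $K$ of an $a'$-separated family have mutual distances greater than $a'h/2$ under the uniform law on $K$. Haussler's theorem [22] bounds the size of an $\varepsilon$-separated class of VC dimension at most $d$ by $e(d+1)(2e/\varepsilon)^d$. Hence
$$H_a(h,u)\le H_{a'}(h,u)\le Ch^{-d}\qquad\text{for }u\le a'/4.\tag{11}$$

In particular, $f$ and $g$ are finite for small $u$. By Lemma B.1,
$$f\asymp h^{-p_f}u^{-q_f},\qquad g\asymp h^{-p_g}u^{-q_g}$$
on a common set $W=\{u<u_1,\ h<u^l\}$. Define
$$\psi(N)=\begin{cases}\ln N,&p_f>0,\\ \ln\ln N,&p_f=0<p_g,\\ 1,&p_f=p_g=0.\end{cases}$$

**Upper bound.** Suppose that $\lambda=\min\{Nh,1/u,\ln H_a(h,u)\}$ exceeds a sufficiently large constant. Then $h\ge1/N$. Monotonicity in $u$ and (11) give
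$$e^\lambda\le H_a(h,1/\lambda)\le Ch^{-d}.$$
Thus $\lambda\le C\ln N$ in all cases. Moreover, $h$ is exponentially small in $\lambda$, so $(h,1/\lambda)\in W$. If $p_f=0$, (10) therefore yields
$$\lambda\le C\big(1+\ln\lambda+\ln(1+p_g\ln N)\big).$$
The term $\ln\lambda$ can be absorbed into the left side. Hence $\Lambda(N)=O(\psi(N))$ in all three cases, and Theorem 4.3 applies.

**Lower bound when $\psi$ is unbounded.** For small $h$, take $u=1/\ln(1/h)$. Then $(h,u)\in W$, and (10) gives
$$\min\{1/u,\ln H_{a'}(h,u)\}\ge c\,\psi(1/h).$$
If $N$ is large and $h\le c\psi(N)/(16N)$, then $\psi(1/h)\ge\psi(N)/2$. The minimum above is then at least $\max\{2,8Nh\}$. Consequently,
$$\text{Lemma A.1 applies with }m=N\text{ and separation }a'\text{ for every }0<h\le\frac{c\,\psi(N)}{16N}.\tag{12}$$
The largest such $h$ gives the claim.

**Lower bound when $\psi=1$.** The values of $J$ on pairs of members form a definable set that accumulates at zero. This set therefore contains an interval $(0,\varepsilon)$. For large $N$, choose two members at distance $1/(2N)$. The total variation distance between their uniform laws is at most $1/(2N)$, so that between their sample laws is at most $1/2$. The two-point bound gives $\rho_N\ge1/(8N)$.

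All lower bounds use uniform sampling. Hence $\psi(N)/N$ is also the rate for $B=1$, and $\psi$ does not depend on $B$.

**Decidability.** Take $B=1$ and a rational polyhedral template. Quantifier elimination, cell decomposition, and semialgebraic choice are effective [23]. The only nonexplicit choice in the construction of $f$ and $g$ is $\delta$. It can be found by testing the sentence "$\omega(T)\ge2\delta$ for all $T\ge2$" for $\delta=1/2,1/3,\dots$, and this search terminates.

Formulas for $f$ and $g$ can thus be computed. Finally, $p_f>0$ holds exactly when $f(h,u)\to\infty$ as $h\downarrow0$ for all sufficiently small $u$. This is a first-order sentence, and so is the corresponding condition for $g$. ∎

## C Out-of-Distribution Data and Unknown Templates

### C.1 Proof of Theorem 4.5

**Upper bound.** Ignoring the OOD records gives $O(\psi(N)/N)$.

For the other bound, pass to a countable dense subclass as in Appendix A.3. Since $M\le N$, fair coins produce $M$ independent labeled examples from the equal mixture of the ID and OOD laws. There is a learner with expected classification error $O(d/M)$ [13, 14]. Its positive set $\hat R$, intersected with $X$, satisfies
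$$|\hat R\triangle R|/|R|\le2\max\{B,\kappa\}\cdot(\text{classification error}).$$
Replace a null output by $X$. The risk is then $O(1/M)$. The coins can be removed at the cost of a factor $3$ by (13) below.

**Lower bound.** Suppose that $\psi$ is unbounded. In (12), take
$$h=\min\Big\{\frac{c\,\psi(N)}{16N},\ \frac1{48\kappa M}\Big\},$$
and let $R_1,\dots,R_L$ be as in Lemma A.1. The OOD laws of $R_j$ and $R_1$ have total variation distance at most
$$\frac{|R_j\triangle R_1|}{|X\setminus R_1|}\le\frac{4h|K|\kappa}{|R_1|}\le6\kappa h.$$
Replacing every OOD law by that of $R_1$ therefore changes probabilities by at most $6\kappa hM\le1/8$. After the replacement, the OOD records are independent of $j$, and (3) holds conditionally on them. The average success probability in the original experiment is thus below $1/2$, so $\rho_{N,M}\ge a'h/6$.

If $\psi=1$, choose two members at distance $1/(6\kappa N)$. Their OOD laws differ by at most $1/(3N)$ in total variation. The laws of the complete data then differ by at most $1/2$, and the two-point bound gives $\rho_{N,M}\ge c/N$. ∎

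### C.2 Proof of Theorem 4.6 and of (2)

On half of the records, run the estimators of Theorem 4.3 for $\mathcal C_1,\dots,\mathcal C_N$. On the other half, select among their outputs using Lemma A.2 with $\Delta_j=j$. Inequality (5) gives the claimed bound for $j\le N$, and the bound is trivial for $j>N$. There are countably many rational polyhedral templates, and Appendix B.3 shows that $\Lambda=O(\psi)$ for each non-discrete one.

**Units.** Use the first two records $x_1,x_2$ to define the normalization
$$x\mapsto\big((x_i-x_{1i})/|x_{2i}-x_{1i}|\big)_{i\le n},$$
which exists almost surely. Apply the estimator to the remaining normalized records and transform its output back. The result is equivariant. If the template is closed under changes of units, then conditionally on $x_1,x_2$, the normalized region belongs to it and the normalized law is admissible. The risk bound is therefore preserved.

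**Permutations.** Given a finite list of regions $E_\pi$, let $\bar E$ be the first one that minimizes the average distance to the list. For every region $R$, the triangle inequality gives
$$J(\bar E,R)\le\operatorname*{avg}_{\pi,\pi'}J(E_{\pi'},E_\pi)+\operatorname*{avg}_\pi J(E_\pi,R)\le3\operatorname*{avg}_\pi J(E_\pi,R).\tag{13}$$
Sort the records lexicographically, run the estimator on all their orderings, and apply this rule. By exchangeability, the risk grows by a factor of at most $3$. The output is permutation-invariant. Changes of units preserve both $J$ and the lexicographic order, so equivariance is retained. ∎

**Proof of (2).** Let $t=\lceil\ln(3/\delta)\rceil$. The claim is trivial if $N<2t$. Otherwise, split half of the records into $t$ equal blocks, and run the estimator of Theorem 4.3 on each. By Markov's inequality and independence, some output has loss at most $C_Bd\Lambda(N)t/N$ with probability at least $1-e^{-t}$. Select on the other half with weights $\ln t$, and apply (4). The total failure probability is at most $3e^{-t}\le\delta$. ∎

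## D Proofs for the Examples

Any two members of $\mathcal H(K,h,u)$ differ in volume by at most $4h|K|$. In this appendix, distance means the volume of the symmetric difference.

### D.1 Proof of Proposition 5.1

**Construction.** Let $\gamma=1/q-1$. The parameters are $0\le c\le1$, $0<w\le1$, and $w^q\le v\le1$. Put $I=[c,c+w]$ and
$$\begin{aligned}V&=\{(y,z)\in[0,1]^2:\ yz\le w\},\\ U&=\{(y,z)\in[2,3]\times[0,v]:\ (y-2)z\le wv\}\ \cup\ \big([4,5]\times[0,wv^{-\gamma}]\big).\end{aligned}$$
The region is obtained from $[0,2]\times[0,1]^2$ by removing the hole $I\times V$, adding the protrusion $I\times U$, and adding the two boxes
$$[0,w]\times[6,7]\times[0,1],\qquad[0,v]\times[8,9]\times[0,1].$$
The family is semialgebraic and so has finite VC dimension. All volumes lie in $[1,6]$.

With $L=1+\ln(1/w)$, integration gives
$$|V|=wL,\qquad\frac{|U|}{|V|}=v+\frac{v^{-\gamma}}L\ge L^{-q}.\tag{14}$$
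The ratio equals $2L^{-q}$ at $v=L^{-q}$. This value of $v$ is permitted because $wL\le1$.

**Lower bound.** For large $N$, choose $w$ with $w^2L^{1-q}=1/(40N)$, so that $L\asymp\ln N$. Take $v=L^{-q}$ and $c=0,2w,4w,\dots$. This gives at least $1/(2w)$ members with disjoint holes. Let $K$ be the union of two of them.

These members form a $\frac13$-separated subfamily of $\mathcal H(K,h,u)$ with $h=5w^2L/|K|$ and $u=L^{-q}$. Since $8Nh\le L^q$, Lemma A.1 applies with $\lambda=L^q$. It gives $\rho_N\gtrsim(\ln N)^q/N$.

**Upper bound.** The family has three metric properties.

1. The two boxes force any two members to be at distance at least $|w-w'|+|v-v'|$.
2. For fixed $c$, the distance is at most $C(|w-w'|+|v-v'|)$. Indeed, the hole and the two parts of the protrusion are monotone in each parameter. Their volumes $w^2L$, $vw^2L$, and $w^2v^{-\gamma}$ have bounded partial derivatives on the parameter set. Any two parameter pairs can be joined inside this set through $(\min\{w,w'\},\max\{v,v'\})$.
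3. For fixed $(w,v)$, the distance is $2\mu\min\{1,|c-c'|/w\}$. Here $\mu=w(|V|+|U|)\le3w$, and $\mu$ is Lipschitz in $(w,v)$.

Suppose that $\lambda=\min\{Nh,1/u,\ln H_{a_0}(h,u)\}$ is large, and take at least $e^\lambda$ separated members of a hole family. Their mutual distances have order $h$. Fix a small constant $\eta>0$. By property 1, a constant fraction of them have $(w_i,v_i)$ within $\eta h$ of a common pair $(w_0,v_0)$. Keep only these.

By properties 2 and 3,
$$\mu_0\min\{1,|c_i-c_j|/w_0\}\asymp h\qquad(i\ne j).$$
It follows that $\mu_i\gtrsim h$ and $h\lesssim w_i\lesssim w_0$. Within any interval of length $w_0$, the points $c_i$ have mutually comparable distances, so there are boundedly many of them. Hence $Q\gtrsim e^\lambda$ of the members, say $R_1,\dots,R_Q$, have pairwise disjoint intervals $I_i$.

The protrusions of $R_2,\dots,R_Q$ are disjoint and lie outside $R_1$. Each lies in $K$ up to volume $uh|K|$, while $|K\setminus R_1|\le h|K|$. One of them therefore has volume at most
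$$\Big(u+\frac1{Q-1}\Big)h|K|\lesssim\frac h\lambda.$$
By (14), its volume is at least $\mu_iL_i^{-q}/2\gtrsim h(\ln N)^{-q}$, because $w_i\gtrsim h\ge1/N$. Thus $\lambda\lesssim(\ln N)^q$, and Theorem 4.3 completes the proof. ∎

### D.2 Proof of Proposition 5.2

All three templates are polyhedral and non-discrete, and $3/2\le|K|\le2$ for every envelope.

**Case 1.** The distance between members is $|s-s'|$, so $H_a\le1+4/a$. Theorems 4.3 and 4.4 give the rate $1/N$.

**Case 2.** Let $K$ be the full rectangle. Consider the holes with $s=2^{-j}$ and $t=2^jh$, for $1\le j\le\log_2(1/(2h))$. Each has area $h|K|$, and any two overlap in at most half of that area. There is no protrusion. Thus $H_{1/2}(h,u)\ge\log_2(1/h)-2$ for every $u$, and Lemma A.1 gives $\rho_N\gtrsim\ln\ln N/N$.

For the upper bound, represent a member by the rectangle $[0,s]\times[0,t]$. The rectangles of a hole family lie within distance $\varepsilon=4h$ of one of them, with sides $s_0,t_0$.

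If $s_0t_0\ge2\varepsilon$, then $s\ge s_0/2$ and $t\ge t_0/2$. Consequently,
$$|s-s_0|\le2\varepsilon/t_0\le s_0,\qquad|t-t_0|\le2\varepsilon/s_0\le t_0.$$
A grid of bounded size in this parameter box is a net at resolution $ah/4$.

Otherwise, all rectangles have area at most $3\varepsilon$. Those with area below $ah/4$ are within $ah/4$ of the empty set. The others are determined at this resolution by $s\in[ah/4,1]$ and $st\in[ah/4,3\varepsilon]$, each specified up to a fixed factor close to one. This leaves $O(\ln(1/h))$ choices.

Hence $\Lambda(N)=O(\ln\ln N)$, and Theorem 4.3 applies.

**Case 3.** With $t=1/2$ and $s=2h$, varying $c$ gives on the order of $1/h$ disjoint holes of area $h|K|$ in the full rectangle. Lemma A.1 gives $\rho_N\gtrsim\ln N/N$, and Theorem 4.4 gives the matching upper bound. ∎
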